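# Bayesian inference for max-stable distributions with many irregular sites, unknown margins and few replicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dombry, Engelke and Oesting (2017) obtained a Bernstein–von Mises theorem for max-stable vectors of fixed dimension $k$ with known margins, as the number $N$ of replicates grows. We prove that the full-likelihood posterior is asymptotically normal, and that its median is efficient, whenever $Nk\to\infty$. One replicate is enough. The sites may be irregularly placed, the process need not be stationary, and the margins may be unknown generalized extreme value distributions that depend on covariates. The conditions are smoothness of the exponent density, decay of extremal dependence with distance, and identifiability from pairs of nearby sites. We also show that the Fisher information has exact order $k$, and that a product of likelihoods over small blocks gives asymptotically the same posterior. The conditions are verified for Brown–Resnick and Reich–Shaby models.

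## 1 Introduction

Environmental extremes are often recorded at many irregularly placed stations, but over few years. They are commonly modelled by a max-stable distribution whose generalized extreme value (GEV) margins vary with covariates. With unit Fréchet margins and exponent function $V$, the density at $k$ sites is
$$
\exp\{-V(z)\}\sum_{\tau}\prod_{j=1}^{|\tau|}\{-\partial_{\tau_j}V(z)\}, \tag{1}
$$
where $\tau$ runs over the partitions of the sites.

Thibaud et al. (2016) and Dombry, Engelke and Oesting (2017) sample from the resulting posterior by treating $\tau$ as latent. The latter paper also gives a Bernstein–von Mises theorem for $N\to\infty$ replicates, with $k$ fixed and the margins known. It combines differentiability in quadratic mean (Dombry, Engelke and Oesting, 2016) with tests based on extremal coefficients. Non-singularity of the Fisher information is a hypothesis.

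Padoan and Rizzelli (2022) allow unknown margins and nonparametric dependence, and prove posterior consistency in fixed dimension. Posterior normality for GEV parameters is known for univariate data (Zhang and Shaby, 2021; Padoan and Rizzelli, 2024; Carl et al., 2025). For a growing number of sites, limit theorems are available for pairwise likelihood and Whittle estimators on lattices (Davis et al., 2013; Buhl and Klüppelberg, 2016; Damek et al., 2023) and for composite likelihoods on a fixed domain (Chenavier and Robert, 2025). These estimators do not use (1).

In this paper the condition $N\to\infty$ is replaced by $Nk\to\infty$, for irregular sites and with margins and dependence estimated jointly. For bounded $N$ the log-likelihood is not a long sum of independent terms, and without stationarity no ergodic theorem applies. We use max-stability instead. If the data in thin corridors are deleted, a vector with almost the original law can be rebuilt without knowing the parameter: one damps the remaining data gradually towards the corridors and takes the maximum with independent noise. The corridors therefore carry almost no information, and the blocks between them are almost independent.

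With constant damping, this operation is the max-stable semigroup studied by Costacèque-Cecchi and Decreusefond (2025). Comparing experiments by randomization, and building tests from coverings, are classical ideas (Le Cam, 1986). The final passage to the posterior follows van der Vaart (1998, Chapter 10).

Section 2 describes the model and the assumptions. Section 3 states and proves the main results. Examples follow in Section 4 and a discussion in Section 5.

## 2 Methodology

### 2.1 Max-stable distributions, margins and likelihoods

Let $D\subset\mathbb R^d$ consist of $k$ sites, and let $\Theta\subset\mathbb R^p$ be open, bounded and convex. Under $\theta\in\Theta$, the vector $Z=(Z_x)_{x\in D}$ is max-stable with unit Fréchet margins. We work with $\zeta=\log Z$.

For $B\subset D$, the vector $\zeta_B$ is the componentwise maximum of a Poisson process. We assume that its intensity is carried by $\mathbb R^B$ and has a positive density $\lambda_{\theta,B}$. Then
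$$
\lambda_{\theta,B}(w+t\mathbf 1)=e^{-t}\lambda_{\theta,B}(w),\qquad \int_{w_x>t}\lambda_{\theta,B}(w)\,dw=e^{-t}. \tag{2}
$$
Write $f_{\theta,B}$ for the density of $\zeta_B$, and put
$$
\chi_{x,y}(\theta)=\int_{w_x>0,\,w_y>0}\lambda_{\theta,D}(w)\,dw .
$$
The pairwise extremal coefficient is $2-\chi_{x,y}$. By Dombry and Eyi-Minko (2012, Corollary 2.2), disjoint sets $A,B$ satisfy
$$
\|\mathcal L(Z_A,Z_B)-\mathcal L(Z_A)\otimes\mathcal L(Z_B)\|_{TV}\le4\sum_{x\in A}\sum_{y\in B}\chi_{x,y}. \tag{3}
$$

The observed vector $X$ has GEV margins with parameters $\mu_x(\theta),\sigma_x(\theta),\xi_x(\theta)$. That is, $\zeta_x=u_{x,\theta}(X_x)$, where
$$
u_{x,\theta}(z)=\xi_x^{-1}\log\{1+\xi_x(z-\mu_x)/\sigma_x\}.
$$
This function is defined by continuity at $\xi_x=0$, and equals $-\infty$ below and $+\infty$ above the support. On its support, the density of $X_B$ is
$$
g_{\theta,B}(z)=f_{\theta,B}\{u_\theta(z)\}\prod_{x\in B}\sigma_x^{-1}e^{-\xi_xu_{x,\theta}(z_x)}. \tag{4}
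$$

### 2.2 Bayesian inference and assumptions

We observe independent copies $X^{(1)},\dots,X^{(N)}$ of $X$ under $\theta_0\in\Theta$, and put $n=Nk$. The prior is a probability measure on $\Theta$. Near $\theta_0$ it has a density $\pi$, which is continuous and positive at $\theta_0$. The posterior $\pi_{\rm post}$ is based on the full likelihood $\prod_l g_{\theta,D}(X^{(l)})$.

The sites, the model and $N$ vary along a sequence, while $d$, $\Theta$, $\theta_0$ and the prior are fixed. The constants below are uniform along the sequence and in $\theta\in\Theta$.

**(A1)** Distinct sites are at distance at least $c>0$. For every $q$, we have $\chi_{x,y}(\theta)\le C_q(1+\|x-y\|)^{-q}$.

**(A2)** The densities $\lambda_{\theta,B}$ and the corresponding exponent functions are smooth in $(\theta,w)$. There is $b$ such that, for all $q\ge1$ and $x\in B\subset D$,
$$
\int_{w_x>0}\big(\|\nabla\log\lambda_{\theta,B}\|+\|\nabla^2\log\lambda_{\theta,B}\|\big)^q\lambda_{\theta,B}\,dw\le C_q(1+\operatorname{diam}B)^{bq},
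$$
where $\nabla$ acts on $(\theta,w)$.

**(A3)** The maps $\vartheta_x=(\mu_x,\log\sigma_x,\xi_x)$ are twice continuously differentiable. They and their first two derivatives are bounded, and $\xi_x\ge\xi_*>-1/2$.

**(A4)** There are $r_0$ and $c>0$ such that
$$
\frac1k\sum_{x\in D}\Big\{\|\vartheta_x(\theta)-\vartheta_x(\theta_0)\|+\sum_{y:\,\|y-x\|\le r_0}|\chi_{x,y}(\theta)-\chi_{x,y}(\theta_0)|\Big\}\ge c\|\theta-\theta_0\|.
$$

Condition (A4) is an averaged, quantitative form of the criterion in Proposition 1 of Dombry, Engelke and Oesting (2017). Known margins correspond to maps $\vartheta_x$ that do not depend on $\theta$.

## 3 Asymptotic results

Unmarked expectations refer to $\theta_0$. Let $S_B=\partial_\theta\log g_{\theta,B}(X_B)|_{\theta=\theta_0}$ and $I_B=\mathbb E[S_BS_B^\top]$. Put
$$
J_n=\frac{I_D}{k},\qquad \Delta_n=\frac1{\sqrt n}\sum_{l=1}^NS_D^{(l)},\qquad L_n(h)=\prod_{l=1}^N\frac{g_{\theta_0+h/\sqrt n,D}}{g_{\theta_0,D}}(X^{(l)}).
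$$

**Theorem 1.** *Assume (A1)–(A4), and let $n=Nk\to\infty$ in any manner.*

*(i) The eigenvalues of $J_n$ are bounded away from $0$ and $\infty$.*

*(ii) We have $J_n^{-1/2}\Delta_n\xrightarrow{d}\mathcal N(0,\mathrm{Id})$ and, for every $h\in\mathbb R^p$,*
$$
\log L_n(h)=h^\top\Delta_n-\tfrac12h^\top J_nh+o_P(1).
$$

*(iii) In probability,*
$$
\big\|\pi_{\rm post}-\mathcal N\big(\theta_0+n^{-1/2}J_n^{-1}\Delta_n,\ (NI_D)^{-1}\big)\big\|_{TV}\to0. \tag{5}
$$
*The coordinatewise posterior median satisfies $\sqrt n(\hat\theta-\theta_0)=J_n^{-1}\Delta_n+o_P(1)$. It is therefore asymptotically efficient, and $(NI_D)^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,\mathrm{Id})$.*

The second theorem shows that the information in the full likelihood is local.

**Theorem 2.** *Under the same assumptions, the following hold.*

*(i) For every $\ell\ge1$ there are disjoint blocks $B_j\subset D$, each with at most $\ell$ sites, such that*
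$$
\mathbb E\Big\|S_D-\sum_jS_{B_j}\Big\|^2\le Ck\,\ell^{-1/(12d)}.
$$

*(ii) For every $\varepsilon>0$ there are disjoint blocks, each with at most $n^\varepsilon$ sites, such that the posterior based on $\prod_{l,j}g_{\theta,B_j}(X^{(l)}_{B_j})$ also satisfies (5).*

**Remark 1.** The matrices $J_n$ need not converge. The constant $-1/2$ in (A3) is the threshold for differentiability in quadratic mean already when $k=1$ (Bücher and Segers, 2017).

**Remark 2.** The prior may charge a larger set $\Theta'\supset\Theta$. The proof of Theorem 1 still applies if some tests have level tending to zero and type II error $o(n^{-p/2})$ uniformly on $\Theta'\setminus\Theta$. For a fixed model, uniformly consistent tests suffice, because a majority vote over groups of replicates makes their errors exponentially small.

### 3.1 Preliminary bounds

The letters $c,C,b$ denote positive constants that may change from line to line. The exponent $b$ depends only on the constants in the assumptions. A set $B$ is *$m$-small* if $|B|\le m$ and $1+\operatorname{diam}B\le m$. A quantity is *negligible* if it is $O(m^{-q})$ for every $q$, uniformly in the model, the sets and the parameter involved.

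The two lemmas below are proved in Appendix A.

**Lemma 1.** *There is $\beta\in(0,1]$ such that the following holds for $m$-small $B$ and $\theta=\theta_0+sv\in\Theta$, where $s\ge0$ and $\|v\|=1$. We have $\|S_B\|_{L^{2+2\beta}}\le Cm^b$ and*
$$
\big\|\sqrt{g_{\theta,B}}-\sqrt{g_{\theta_0,B}}-\tfrac s2v^\top S_B\sqrt{g_{\theta_0,B}}\big\|_{L^2}\le Cm^bs^{1+\beta}. \tag{6}
$$
*Moreover, the distribution function of $X_B$ is Lipschitz in $\theta\in\Theta$ with constant $Cm^b$.*

In particular, $\mathbb ES_B=0$ and $\mathbb E[S_B\mid X_A]=S_A$ for $A\subset B$.

For finite measures, put $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. The metric $H$ does not increase under Markov kernels, or when the same measure is added to both arguments. Also, $H^2(\nu,\nu')$ is at most the total mass of $|\nu-\nu'|$.

Standardize the data by $W_x=u_{x,\theta_0}(X_x)\in[-\infty,\infty]$, and let $P_\theta^B$ be the law of $W_B$ under $\theta$. This map sends the interior of the support of $g_{\theta_0,B}$ bijectively onto $\mathbb R^B$, and sends no other point to $\mathbb R^B$. It therefore preserves likelihood ratios and Hellinger distances with respect to $\theta_0$. Under $\theta$ we have $W_x=\Phi_{x,\theta}(\zeta_x)$, where $\Phi_{x,\theta}=u_{x,\theta_0}\circ u_{x,\theta}^{-1}$ is nondecreasing.

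Given $B$ and a large $m$, put $a=2\log\log m$. Let $\nu_\theta$ be the image of $\lambda_{\theta,B}(\psi)\,d\psi$ under $\psi\mapsto\Phi_\theta(\psi)\vee(-a)$. Here and below, mass at the constant vector $-a$ is discarded. For a measure $\nu$ on such vectors and a radius $r\ge1$, let $\nu^x$ be the marginal, on
$$
A_x=\{y\in B:\|y-x\|\le r\},
$$
of the restriction of $\nu$ to $\{w_x>-a\}$.

**Lemma 2.** *Let $\varepsilon>0$, let $m$ be large enough, and let $s=\|\theta-\theta_0\|\le m^{-\varepsilon}$. Then $\Phi_{x,\theta}(-a-1)\le-a<\Phi_{x,\theta}(-a+1)$, and*
$$
H(\nu_\theta^x,\nu_{\theta_0}^x)\le C(r\log m)^bs.
$$

### 3.2 Deleting and restoring sites

The following proposition is the main step.

**Proposition 1.** *Fix $\delta,\varepsilon>0$. Let $G\subset B\subset D$ with $|B|\le m$, and let $G^+$ consist of the sites of $B$ within distance $m^\delta$ of $G$. There is a Markov kernel $K$, not depending on $\theta$, such that for all $\theta\in\Theta$*
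$$
H(KP_\theta^{B\setminus G},P_\theta^B)\le Cm^\varepsilon|G^+|^{1/2}\|\theta-\theta_0\|+\text{a negligible term}.
$$

*Proof.* We may assume that $G\ne\emptyset$, that $m$ is large and that $s=\|\theta-\theta_0\|\le m^{-\varepsilon}$, since the claim is otherwise trivial. Let $r$ be a positive power of $m$, so small that $r^b\le m^{\min(\varepsilon/2,\delta/4)}$ for each of the finitely many exponents $b\ge1$ below. Write $\nu_0=\nu_{\theta_0}$.

*Step 1: localization.* Let $M(\nu)$ be the law of the maximum of $-a$ and the points of a Poisson process with finite intensity $\nu$. Two Poisson laws have affinity $\exp\{-H^2(\nu,\nu')/2\}$, so
$$
H\{M(\nu),M(\nu')\}\le H(\nu,\nu'). \tag{7}
$$
Under $\theta$, the vector $W_B\vee(-a)$ has law $M(\nu_\theta)$. By Lemma 2, it differs from $W_B$ with probability at most $m\exp(-e^{a-1})$, which is negligible.

Say that $w$ *exceeds* at $x$ if $w_x>-a$. Call $w$ *wide* if it exceeds at two sites more than $r$ apart. The wide vectors have $\nu_\theta$-mass at most
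$$
e^{a+1}\sum_{x,y\in B:\ \|x-y\|>r}\chi_{x,y}(\theta),
$$
which is negligible by (A1). Up to negligible mass, the restriction of $\nu_\theta$ to $\{w_x>-a\}$ is therefore $\nu_\theta^x$, with the coordinates outside $A_x$ set to $-a$. The same holds for any image of $\nu_\theta$ under a map that lowers coordinates.

*Step 2: the kernel.* Put
$$
t_x=(\log m)^2\exp\{-m^{-\delta/2}\operatorname{dist}(x,G)\}\,\mathbf 1\{\operatorname{dist}(x,G)\le m^\delta/2\}.
$$
Define $T(w)_x=(w_x-t_x)\vee(-a)$ for $x\notin G$, and $T(w)_x=-a$ for $x\in G$. Let $\tilde\nu_\theta$ be the image of $\nu_\theta$ under $T$.

The kernel $K$ returns $T(W)\vee Y$, where $Y$ is independent of $W$ and has law $M\{(\nu_0-\tilde\nu_0)^+\}$. It reads only $W_{B\setminus G}$. Since $T$ commutes with maxima,
$$
KP_\theta^{B\setminus G}=M(\nu_\theta^*),\qquad \nu_\theta^*=\tilde\nu_\theta+(\nu_0-\tilde\nu_0)^+.
$$
By (7), it remains to bound $H(\nu^*_\theta,\nu_\theta)$.

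*Step 3: the measure $\nu_0^*-\nu_0=(\tilde\nu_0-\nu_0)^+$ has negligible mass.* In this step we may use the formula $(w_x-t_x)\vee(-a)$ on $G$ as well. Indeed, this changes $T$ on a set of $\nu_0$-mass at most $m\exp\{a-(\log m)^2\}$.

Fix $x\in B$, and put $\lambda=\lambda_{\theta_0,A_x}$ and $\varphi=(t_y-t_x)_{y\in A_x}$. By (2), subtracting $t$ turns the density $\lambda$ into $e^{-t_x}\lambda(\cdot+\varphi)$. By Step 1, it suffices to show that
$$
\mathcal R_x=\int_{w_x>-a}\{e^{-t_x}\lambda(w+\varphi)-\lambda(w)\}^+dw
$$
is negligible.

Since $\varphi_x=0$, the domain of integration is invariant under shifts along $\varphi$. Integrating the derivative of $\lambda^{1/q}$ along this shift, and using (A2) and (2), gives
$$
\int_{w_x>-a}|\lambda(w+\varphi)^{1/q}-\lambda(w)^{1/q}|^q\,dw\le C_qe^a(r^b\|\varphi\|)^q,\qquad q\ge1. \tag{8}
$$

Suppose first that some site of $A_x$ is farther than $m^\delta/2$ from $G$. Then $t$ is negligible on all of $A_x$, and (8) with $q=1$ proves the claim.

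Otherwise $|t_y-t_x|\le2rm^{-\delta/2}t_x$ on $A_x$. Put $\epsilon_x=1-e^{-t_x}$. Then $t_x/\epsilon_x\le1+t_x\le2(\log m)^2$. Wherever the integrand of $\mathcal R_x$ is positive,
$$
\lambda(w+\varphi)^{1/q}-\lambda(w)^{1/q}\ge(\epsilon_x/q)\,\lambda(w+\varphi)^{1/q}.
$$
Hence (8) and $|A_x|\le Cr^d$ yield
$$
\mathcal R_x\le C_qe^a\{r^bm^{-\delta/2}(\log m)^2\}^q\le C_qe^a\{m^{-\delta/4}(\log m)^2\}^q.
$$
As $q$ is arbitrary, this is negligible.

*Step 4: general $\theta$.* Let $F$ be the set of vectors that exceed somewhere in $G^+$. The map $T$ is the identity on $F^c$.

Suppose that $T$ sends $w\in F$ to a vector of $F^c$ other than $-a$. Then $w$ exceeds both outside $G^+$ and within distance $m^\delta/2$ of $G$, so it is wide. On $F^c$, the measure $\tilde\nu_\theta-\nu_\theta$ is thus nonnegative and has negligible mass. This also holds at $\theta_0$, so $\nu_\theta^*=\tilde\nu_\theta$ on $F^c$, and $F^c$ contributes negligibly.

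Write $H_F$ for the distance between restrictions to $F$. Since $T^{-1}(F)\subset F$,
$$
H_F(\nu_\theta^*,\nu_0^*)\le H_F(\tilde\nu_\theta,\tilde\nu_0)\le H_F(\nu_\theta,\nu_0).
$$
By Step 3 and the triangle inequality, $H_F(\nu_\theta^*,\nu_\theta)\le2H_F(\nu_\theta,\nu_0)$ up to a negligible term. Finally, Step 1 and Lemma 2 give, again up to a negligible term,
$$
H_F^2(\nu_\theta,\nu_0)\le2\sum_{x\in G^+}H^2(\nu_\theta^x,\nu_0^x)\le C|G^+|m^{2\varepsilon}s^2. \qquad\square
$$

We apply the proposition to corridors. Take a cubic grid of mesh $m^{2\delta}$, and let $G$ consist of the sites of $B$ within distance $m^\delta$ of its hyperplanes. Averaging over translations of the grid shows that one translation satisfies
$$
|G^+|\le4d\,|B|m^{-\delta}.
$$
The cubes split $B\setminus G$ into blocks $B_j$, which are $Cm^{2\delta d}$-small and at mutual distance at least $m^\delta$. We call this an *$(m,\delta)$-cut* of $B$.

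Proposition 1 with $\varepsilon=\delta/4$ gives
$$
H(KP_\theta^{B\setminus G},P_\theta^B)\le C|B|^{1/2}m^{-\delta/4}\|\theta-\theta_0\|+\text{a negligible term}. \tag{9}
$$
By (A1) and repeated use of (3),
$$
H\Big(P_\theta^{B\setminus G},\bigotimes_jP_\theta^{B_j}\Big)\quad\text{is negligible.} \tag{10}
$$

### 3.3 The Fisher information

**Proposition 2.** *We have $\|I_B\|\le C|B|$ for all $B\subset D$, and Theorem 2(i) holds. For every fixed $\delta\in(0,1/(6d)]$, the blocks of an $(n,\delta)$-cut of $D$ satisfy*
$$
\Big\|I_D-\sum_jI_{B_j}\Big\|+\mathbb E\Big\|S_D-\sum_jS_{B_j}\Big\|^2=o(k). \tag{11}
$$

*Proof.* Fix a unit vector $v$, and put $i(B)=v^\top I_Bv$. None of the blocks below depends on $v$.

Let $B_j\subset B$ be $m$-small sets at mutual distance at least a fixed positive power of $m$. Davydov's (1968) inequality states that $|\operatorname{Cov}(U,U')|\le C\alpha^{1-2/q}\|U\|_{L^q}\|U'\|_{L^q}$ for $q>2$, where $\alpha$ is the strong mixing coefficient. With (3), Lemma 1 and (A1), it gives
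$$
\sum_{j\ne j'}|\operatorname{Cov}(v^\top S_{B_j},v^\top S_{B_{j'}})|\le Cm^{b}\sum_{j\ne j'}\sum_{x\in B_j,\,y\in B_{j'}}\chi_{x,y}^{\beta/(1+\beta)}\le C|B|/m.
$$
Since $\mathbb E[S_B\mid X_{B_j}]=S_{B_j}$, it follows that
$$
0\le\mathbb E\Big(v^\top S_B-\sum_jv^\top S_{B_j}\Big)^2=i(B)-\sum_ji(B_j)+O(|B|/m). \tag{12}
$$

Now let $B$ be $m$-small, and take an $(m,\delta_0)$-cut with $\delta_0=1/(6d)$. For $m\ge m_0$, its blocks are $\sqrt m$-small. Let $\theta=\theta_0+sv$ with $s=m^{-(b+2)/\beta}$, where $b$ is the exponent in (6). By (9) and (10),
$$
H(P_\theta^B,P_{\theta_0}^B)\le\Big\{\sum_jH^2(P_\theta^{B_j},P_{\theta_0}^{B_j})\Big\}^{1/2}+C|B|^{1/2}m^{-\delta_0/4}s.
$$
By (6), each of these distances is within $Csm^{-2}$ of $\frac s2\sqrt{i(\cdot)}$. Therefore
$$
\sqrt{i(B)}\le\Big\{\sum_ji(B_j)\Big\}^{1/2}+C|B|^{1/2}m^{-\delta_0/4}. \tag{13}
$$

Let $B\subset D$ be arbitrary and $\ell\ge m_0$. Start from $m=\ell^{2^R}$, with $R$ so large that $B$ is $m$-small. Apply (13) to every current block, replace $m$ by $\sqrt m$, and continue through $m=\ell^2$. By Minkowski's inequality, each round adds an error of at most $C|B|^{1/2}m^{-\delta_0/4}$. We obtain $\ell$-small blocks $B'_j$, at mutual distance at least $\ell^{2\delta_0}$, with
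$$
\sqrt{i(B)}\le\Big\{\sum_ji(B'_j)\Big\}^{1/2}+C|B|^{1/2}\ell^{-\delta_0/2}. \tag{14}
$$
Taking $\ell=m_0$ and using Lemma 1 gives $i(B)\le C|B|$. Squaring (14) and using (12) then proves Theorem 2(i). For $\ell<m_0$, the empty family of blocks will do.

Finally, let $B_j$ be the blocks of an $(n,\delta)$-cut of $D$, and fix $\ell$. For large $n$, each block in (14), taken with $B=D$, lies either in $G^+$ or in a single $B_j$. Those in $G^+$ have total information at most $C|G^+|=o(k)$. Applying the inequality in (12) inside each $B_j$, and then (14), gives
$$
\sum_ji(B_j)\ge i(D)-Ck\ell^{-\delta_0/2}-o(k).
$$
Since $\ell$ is arbitrary, (12) with $B=D$ and $m=n$ yields (11). $\square$

### 3.4 Tests

**Proposition 3.** *The smallest eigenvalue of $I_D$ is at least $ck$. For every even $q\ge2$ and every $M\ge1$, there is a test $\phi$ with*
$$
\mathbb E\phi\le C_qM^{-q},\qquad \mathbb E_\theta(1-\phi)\le C_q(\sqrt n\|\theta-\theta_0\|)^{-q}\quad\text{if }\sqrt n\|\theta-\theta_0\|\ge M.
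$$
*The test may be chosen to ignore any given set of at most $ck$ sites.*

*Proof.* Let $\mathcal E$ consist of the events $\{W_x\le j\}$ for $j=-1,0,1$, and the events $\{W_x\le0,W_y\le0\}$ for $\|x-y\|\le r_0$. Each site occurs in boundedly many of them. We first show that
$$
\sum_{E\in\mathcal E}|\mathbb P_\theta(E)-\mathbb P_{\theta_0}(E)|\ge ck\|\theta-\theta_0\|. \tag{15}
$$

Let $d_x$ be the largest of the three univariate differences at $x$, and put $z_j(\theta)=u_{x,\theta}^{-1}(j)$. If $d_x$ is small, then $u_{x,\theta}\{z_j(\theta_0)\}=j+O(d_x)$, and hence $z_j(\theta)-z_j(\theta_0)=O(d_x)$. The identities
$$
\mu_x=z_0,\qquad e^{\xi_x}=\frac{z_1-z_0}{z_0-z_{-1}},\qquad \sigma_x\int_0^1e^{\xi_xt}dt=z_1-z_0
$$
give $\|\vartheta_x(\theta)-\vartheta_x(\theta_0)\|\le Cd_x$. If $d_x$ is not small, this follows from boundedness.

The events $\{W_x\le0\}$ and $\{\zeta_x\le0\}$ are nested, so
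$$
|\mathbb P_\theta(W_x\le0,W_y\le0)-e^{\chi_{x,y}(\theta)-2}|\le d_x+d_y.
$$
Thus (A4) implies (15). The probabilities are uniformly Lipschitz by Lemma 1. Hence (15) survives, with a smaller constant, if we omit the events involving a small enough fraction of the sites.

For any choice of signs $\varsigma_E\in\{-1,1\}$, put
$$
U=\sum_{l=1}^N\sum_{E\in\mathcal E}\varsigma_E\{\mathbf 1_E(X^{(l)})-\mathbb P_{\theta_0}(E)\}.
$$
Consider $j\ge2$ events whose sites together have diameter $R$. They can be split into two groups at distance at least $R/j-Cr_0$. A joint cumulant is a polynomial in mixed moments and vanishes for independent groups. By (3) and (A1), the cumulant of their indicators therefore decays faster than any power of $R$. Summing shows that each cumulant of $U$ of order $j\ge2$ is $O(n)$. Consequently,
$$
\mathbb E_\theta(U-\mathbb E_\theta U)^q\le C_qn^{q/2}. \tag{16}
$$

For the bound on the information, take $N=1$ and let $\theta\to\theta_0$ along a unit vector $v$ in (15). By (6), suitable signs give $\mathbb E[U\,v^\top S_D]\ge ck$. The Cauchy–Schwarz inequality and (16) yield $v^\top I_Dv\ge ck$.

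For the test, let $R=2^jM$ with $j\ge0$. Cover the shell $\{\theta\in\Theta:R\le\sqrt n\|\theta-\theta_0\|<2R\}$ by a bounded number of balls with centres in the shell and radius $c_1R/\sqrt n$. For each ball, use the signs that realize (15) at its centre. If $c_1$ is small, the Lipschitz property gives $\mathbb E_\theta U\ge cR\sqrt n$ throughout the ball.

Reject when $U\ge cR\sqrt n/2$. By (16), both errors are at most $C_qR^{-q}$. Let $\phi$ be the maximum of all these tests. $\square$

### 3.5 Proofs of the theorems

Theorem 1(i) and Theorem 2(i) are contained in Propositions 2 and 3. By passing to subsequences, we may assume below that $J_n$ converges.

*Proof of Theorem 1(ii).* Take an $(n,\delta)$-cut of $D$ with $\delta$ small. Let $P_\theta$ be the law of the whole standardized sample, and $P'_\theta$ its law when the sites of $G$ are deleted. Put $Q_\theta=(\bigotimes_jP_\theta^{B_j})^{\otimes N}$. Let $L$, $L'$ and $L''$ be the corresponding likelihood ratios of $\theta_n=\theta_0+h/\sqrt n$ against $\theta_0$.

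We begin under $Q_{\theta_0}$. Index the at most $n$ pairs $(l,j)$ by $i$, and put $Y_i=n^{-1/2}h^\top S_{B_j}^{(l)}$. Define $R_i$ by
$$
Y_i+R_i=2\big\{(g_{\theta_n,B_j}/g_{\theta_0,B_j})^{1/2}(X^{(l)}_{B_j})-1\big\},
$$
and let $H_i=H(P^{B_j}_{\theta_n},P^{B_j}_{\theta_0})$. Then $\mathbb ER_i=-H_i^2$. For $\delta$ small enough, Lemma 1 gives
$$
\sum_i\big\{\mathbb ER_i^2+(2H_i-\|Y_i\|_{L^2})^2+\mathbb E|Y_i|^{2+2\beta}\big\}\le Cn^{8\delta db-\beta}\to0.
$$
By (11), $\sum_i\mathbb EY_i^2=h^\top J_nh+o(1)$. Lyapunov's theorem shows that $\sum_iY_i$ is asymptotically normal with this variance. The same bounds give $\max_i|Y_i+R_i|=o_P(1)$ and
$$
\sum_iR_i=-\tfrac14h^\top J_nh+o_P(1),\qquad\sum_i(Y_i+R_i)^2=h^\top J_nh+o_P(1).
$$
Since $2\log(1+y/2)=y-y^2/4+o(y^2)$, we obtain
$$
\log L''=\sum_iY_i-\tfrac12h^\top J_nh+o_P(1).
$$

By (10), $P'_\theta$ and $Q_\theta$ are at negligible distance. The expansion and the normal limit therefore hold for $L'$ under $P_{\theta_0}$. By (11), $\sum_iY_i=h^\top\Delta_n+o_P(1)$.

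It remains to replace $L'$ by $L$. Apply $K$ to each replicate. The error in (9) is multiplied by at most $\sqrt N$, so
$$
H(P_{\theta_n},P_{\theta_0})\le H(P'_{\theta_n},P'_{\theta_0})+O(n^{-\delta/4}).
$$
Hence $\mathbb E\sqrt{L'}-\mathbb E\sqrt L\le o(1)$. The conditional expectation of $L$ given the retained data is at most $L'$. Therefore
$$
\mathbb E\Big[\frac{(\sqrt L-\sqrt{L'})^2}{\sqrt{L'}};\,L'>0\Big]\le2\,\mathbb E\sqrt{L'}-2\,\mathbb E\sqrt L\le o(1).
$$
As $\log L'$ is tight, $\log L-\log L'\to0$ in probability. $\square$

*Proof of Theorem 1(iii).* Put $\Gamma_n(h)=\exp(h^\top\Delta_n-h^\top J_nh/2)$. For fixed $h$, the variable $L_n(h)$ has mean at most one and converges in law to a variable with mean one. It is therefore uniformly integrable. By (ii),
$$
\mathbb E\big[|L_n(h)-\Gamma_n(h)|;\,\|\Delta_n\|\le R\big]\to0
$$
for every $R$. Dominated convergence and tightness of $\Delta_n$ give $\int_{\|h\|\le M}|L_n-\Gamma_n|\,dh\to0$ in probability, for every $M$.

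Let $\pi_n$ be $n^{p/2}$ times the prior law of $\sqrt n(\theta-\theta_0)$. Its density tends to $\pi(\theta_0)$ uniformly on bounded sets. Take the test of Proposition 3 with $q>p$. Splitting at a fixed neighbourhood of $\theta_0$ on which $\pi$ is bounded, we get
$$
\mathbb E\Big[(1-\phi)\int_{\|h\|>M}L_n\,d\pi_n\Big]\le C\int_{\|h\|>M}\|h\|^{-q}dh+Cn^{(p-q)/2}.
$$
Let $n\to\infty$ and then $M\to\infty$. It follows that
$$
\|L_n\,d\pi_n-\pi(\theta_0)\Gamma_n\,dh\|_{TV}\to0\quad\text{in probability}. \tag{17}
$$
Since $\int\Gamma_n\,dh\ge c$, normalizing gives (5). The normal laws of $h$ have variances bounded above and below, so convergence in total variation implies the claim about the medians. $\square$

*Proof of Theorem 2(ii).* Choose $\delta$ as above, with $2\delta d<\varepsilon$. The block posterior is the exact posterior of the model $Q_\theta$, whose likelihood expansion was established above. Take tests that ignore $G$. By (10), their errors under $Q_\theta$ and $P'_\theta$ differ negligibly, uniformly in $\theta$.

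The preceding proof thus applies under $Q_{\theta_0}$, with $n^{-1/2}\sum_{l,j}S^{(l)}_{B_j}$ in place of $\Delta_n$. Relations (10) and (11) transfer the conclusion to $P_{\theta_0}$ and $\Delta_n$. $\square$

## 4 Examples

For the margins we use response surfaces
$$
\mu_x=\mathbf c_1(x)^\top\eta_1,\qquad\log\sigma_x=\mathbf c_2(x)^\top\eta_2,\qquad\xi_x=\mathbf c_3(x)^\top\eta_3. \tag{18}
$$
We assume that the covariates are bounded, that the matrices $k^{-1}\sum_x\mathbf c_i(x)\mathbf c_i(x)^\top$ have eigenvalues bounded away from zero, and that $\xi_x\ge\xi_*>-1/2$ on $\Theta$. The covariates need not vary smoothly in space. Any of the three surfaces may instead be known and bounded.

The parameter $\theta$ consists of the unknown $\eta_i$ and the dependence parameters. Distinct sites are always at distance at least $c$. Proofs are given in Appendix B.

### 4.1 The Brown–Resnick model

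The Brown–Resnick model (Kabluchko et al., 2009) is specified by the variogram $\gamma_\theta(x,y)$ of a centred Gaussian process. We do not require stationary increments.

**Proposition 4.** *Let $\gamma_\theta$ be smooth in $\theta$, and suppose that:*

*(a) $\gamma_\theta(x,y)$ and its first two derivatives in $\theta$ are bounded by $C(1+\|x-y\|)^b$;*

*(b) $\gamma_\theta(x,y)\ge c\|x-y\|^c$;*

*(c) $-\sum_{x,y}a_xa_y\gamma_\theta(x,y)\ge c\sum_xa_x^2$ whenever $\sum_xa_x=0$.*

*Then (A1) and (A2) hold.*

**Corollary 1.** *Let $\gamma(x,y)=\|x-y\|^\alpha/s$, where $(s,\alpha)$ stays in a compact subset of $(0,\infty)\times(0,2)$, and let the margins follow (18). Suppose there are two fixed disjoint compact intervals in $(0,\infty)$, each containing the distances of at least $ck$ pairs of sites. Then Theorems 1 and 2 hold at every $\theta_0\in\Theta$.*

For a fixed design, the last condition says that the pairwise distances are not all equal. This is the hypothesis of Corollary 2 in Dombry, Engelke and Oesting (2017).

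### 4.2 The logistic and Reich–Shaby models

Let $K_j(x)>0$ be finitely many known weights with $\sum_jK_j(x)=1$. Their number may grow with $k$. The model of Reich and Shaby (2012) has exponent function
$$
V(z)=\sum_j\Big[\sum_{x\in D}\{K_j(x)/z_x\}^{1/\alpha}\Big]^\alpha.
$$
It is in general not stationary. A single weight gives the logistic model.

**Proposition 5.** *Let $\alpha$ stay in a compact subset of $(0,1)$, and let the margins follow (18). Suppose that, for every $q$,*
$$
\sum_jK_j(x)\wedge K_j(y)\le C_q(1+\|x-y\|)^{-q},
$$
*and that $\max_jK_j(x)\wedge K_j(y)\ge c$ for at least $ck$ pairs of distinct sites. Then Theorems 1 and 2 hold at every $\theta_0\in\Theta$.*

## 5 Discussion

Theorem 1 justifies full-likelihood credible intervals for marginal and dependence parameters when stations are numerous and years are few. Relation (17) also gives the Laplace approximation needed for Bayes factors, in which the sample size is $Nk$.

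Castruccio et al. (2016) studied numerically how the efficiency of composite likelihoods grows with their order. Theorem 2(i) bounds the loss uniformly in $k$. Composite posteriors usually need an adjustment (Ribatet et al., 2012), whereas the block posterior of Theorem 2(ii) needs none.

The results have limits. Condition (A2) is stronger than differentiability in quadratic mean, and the positive density excludes mass on lower-dimensional faces. The extremal-$t$ model is therefore not covered. Condition (A1) excludes infill designs, and it excludes the exchangeable logistic model when $k\to\infty$. Unbounded parameter sets require the additional tests of Remark 2.

## Appendix A. Proofs postponed from Section 3

### A.1 Proof of Lemma 1

We drop the index $B$ and first show that, for all $\theta\in\Theta$ and $q\ge1$,
$$
\mathbb E_\theta\big(\|\nabla\log f_\theta\|+\|\nabla^2\log f_\theta\|\big)^q(\zeta)\le C_qm^{bq}. \tag{19}
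$$

Differentiation under integrals is justified as follows. Let positive densities $p$ be pointwise $C^2$ in a parameter, with continuous finite total mass, and let $\int\|\nabla^ip\|^2/p$ be locally bounded for $i=1,2$. Scheffé's lemma gives continuity of $p$ in $L^1$. Since $\int_E\|\nabla^ip\|\le C(\int_Ep)^{1/2}$, Vitali's theorem gives continuity of the derivatives in $L^1$. Hence $p$ is $C^2$ in $L^1$. Derivatives in $w$ are covered by adding a location parameter.

Put $\bar V_\theta(w)=\int_{\psi\not\le w}\lambda_\theta(\psi)\,d\psi$. By (A2) and (2),
$$
\|\nabla^i\bar V_\theta(w)\|\le Cm^b\sum_xe^{-w_x},\qquad i=1,2.
$$
The variables $e^{-\zeta_x}$ are standard exponential.

The partition and the Poisson points $\psi^1,\psi^2,\dots$ that attain the maximum in some coordinate have joint density
$$
\bar f=\exp\{-\bar V_\theta(\max_j\psi^j)\}\prod_j\lambda_\theta(\psi^j);
$$
see Dombry and Eyi-Minko (2013). Its support depends neither on $\theta$ nor on a location parameter.

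The point attaining the maximum at $x$ has density $\exp(-e^{-\psi_x})\lambda_\theta(\psi)$. By (2), the derivatives of $\log\lambda_\theta$ are invariant under shifts along $\mathbf 1$, so their moments at this point are the integrals in (A2). Summing over $x$ bounds the $L^q$ norms of $\nabla^i\bar f/\bar f$ by $C_qm^b$. Since $\nabla^if/f=\mathbb E_\theta[\nabla^i\bar f/\bar f\mid\zeta]$, Jensen's inequality gives (19).

We turn to the margins. Implicit differentiation of $z=\mu+\sigma\int_0^ue^{\xi t}dt$ gives
$$
\partial_\mu u=-\frac{e^{-\xi u}}\sigma,\qquad\partial_{\log\sigma}u=-\int_0^ue^{\xi(t-u)}dt,\qquad\partial_\xi u=-\int_0^ute^{\xi(t-u)}dt.
$$
These expressions and their first partial derivatives are bounded by $C(1+|u|)^3(1+e^{-\xi u})$. Choose
$$
\max(0,-\xi_*)<\kappa<\tfrac12,\qquad \kappa'>\max(0,\sup\xi_x),\qquad \rho(u)=e^{\kappa u}+e^{-\kappa'u}.
$$
Wherever $u=u_{x,\theta}(z)$ is finite,
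$$
\|\partial_\theta u\|\le C\rho(u),\qquad\|\partial_\theta^2u\|\le C\rho(u)^2. \tag{20}
$$
The product of $\rho$ and the Gumbel density is bounded. The marginal distribution functions are therefore Lipschitz in $\theta$. Together with (19), this proves the last claim of the lemma.

Choose $\beta\in(0,1]$ with $(2+3\beta)\kappa<1$. Then $\bar\rho=\max_x\rho(\zeta_x)$ satisfies $\mathbb E_\theta\bar\rho^{\,2+3\beta}\le Cm$. By (4), (19) and (20), there is a variable $\Xi$, with $L^q$ norms at most $C_qm^b$ under $\theta$, such that
$$
\|\partial_\theta\sqrt{g_\theta}\|\le\Xi\bar\rho\sqrt{g_\theta},\qquad\|\partial_\theta^2\sqrt{g_\theta}\|\le\Xi\bar\rho^{\,2}\sqrt{g_\theta}.
$$
Hölder's inequality gives the moment bound on $S_B$.

It suffices to prove (6) for small $s>0$. Put $\theta_t=\theta_0+tsv$ and $\Psi_{x,t}=u_{x,\theta_t}\circ u_{x,\theta_0}^{-1}$ for $0\le t\le1$. Let $[w_-,w_+]=\{w:s\rho(w)\le c_0\}$. We have $\rho(w')\le C\rho(w)$ for $|w'-w|\le1$. For $c_0$ small, integration of (20) in $t$ therefore gives
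$$
|\Psi_{x,t}(w)-w|+|\Psi_{x,t}'(w)-1|\le Cs\rho(w)\le\tfrac12,\qquad w\in[w_-,w_+]. \tag{21}
$$
The bound on the derivative uses $\partial_zu=\sigma^{-1}e^{-\xi u}$.

Let $\Omega$ be the event that all $W_x$ lie in $[w_-,w_+]$. On $\Omega$, the map $t\mapsto\sqrt{g_{\theta_t}}$ is $C^2$, and $s\bar\rho\le C$. Hence
$$
\int_\Omega(\partial_t^2\sqrt{g_{\theta_t}})^2\le Cs^{2+2\beta}\,\mathbb E_{\theta_t}[\Xi^2\bar\rho^{\,2+2\beta}]\le Cm^bs^{2+2\beta}.
$$
Taylor's formula now bounds the contribution of $\Omega$ to (6).

On $\Omega^c$, monotonicity and (21) give $s\bar\rho\ge c$ under both $\theta$ and $\theta_0$. Consequently,
$$
\mathbb P_\theta(\Omega^c)+\mathbb P_{\theta_0}(\Omega^c)+s^2\,\mathbb E[\|S_B\|^2;\Omega^c]\le Cm^bs^{2+2\beta}.
$$
This proves (6). $\square$

### A.2 Proof of Lemma 2

Keep the notation of A.1. For large $m$ and $0<s\le m^{-\varepsilon}$, the interval $[w_-,w_+]$ contains $[-a-1,0]$. The first claim follows from (21).

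Write $A=A_x$. Under both measures, the vectors with some coordinate above $w_+$ have mass at most $C|A|e^{-w_+}\le Cr^ds^2$. It remains to compare the measures below $w_+$.

Let $\iota$ be a fixed smooth function, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For $w\le w_+$, put
$$
\Upsilon_y(w)=\iota(w+a)\{\Psi_{y,1}(w)-w\},
$$
with $\Upsilon_y=0$ below $-a-1$. After decreasing $c_0$ if necessary, (21) gives
$$
|\Upsilon_y(w)|+|\Upsilon_y'(w)|\le Cs\rho\{w\vee(-a)\}\le\tfrac12.
$$
On $\{w\in(-\infty,w_+]^A:w_x>-a\}$, consider the densities
$$
p_t(w)=\lambda_{\theta_t,A}\{w+t\Upsilon(w)\}\prod_{y\in A}\{1+t\Upsilon_y'(w_y)\},\qquad0\le t\le1.
$$
The map $w\mapsto w+\Upsilon_y(w)$ is increasing, is unbounded below, and agrees with $\Psi_{y,1}$ on $[-a,w_+]$. The images of $p_0$ and $p_1$ under $w\mapsto w\vee(-a)$ are thus the parts of $\nu^x_{\theta_0}$ and $\nu^x_\theta$ below $w_+$.

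Differentiating and substituting $\psi=w+t\Upsilon(w)$, we get
$$
\int(\partial_t\sqrt{p_t})^2\le Cs^2\int_{\psi_x>-a-1}(1+\|\nabla\log\lambda_{\theta_t,A}\|)^2\Big[\sum_{y\in A}\rho\{\psi_y\vee(-a)\}\Big]^2\lambda_{\theta_t,A}\,d\psi.
$$
Each term of the sum is at most $C(\log m)^b+e^{\kappa\psi_y}\mathbf 1\{\psi_y>0\}$. Also, $\int_{\psi_y>0}e^{(2+3\beta)\kappa\psi_y}\lambda_{\theta_t,A}\,d\psi\le C$. Hölder's inequality, (A2) and (2) bound the right-hand side by $Cs^2(r\log m)^b$. Integration in $t$ completes the proof. $\square$

## Appendix B. Proofs postponed from Section 4

The margins (18) satisfy (A3). Boundedness of the covariates gives
$$
\frac1k\sum_x|\mathbf c_i(x)^\top\eta|\ge\frac{c}{k\|\eta\|}\sum_x\{\mathbf c_i(x)^\top\eta\}^2\ge c\|\eta\|,\qquad\eta\ne0.
$$
Thus (A4) needs to be checked only for the dependence parameters.

*Proof of Proposition 4.* The extremal coefficient is $2\Phi_{\mathcal N}(\sqrt\gamma/2)$, where $\Phi_{\mathcal N}$ is the standard normal distribution function. Hence $\chi_{x,y}\le e^{-\gamma_\theta(x,y)/8}$, and (b) gives (A1).

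For $x\in B$,
$$
\lambda_{\theta,B}(w)=e^{-w_x}\varphi_\Sigma\big[\{w_y-w_x+\gamma_\theta(x,y)/2\}_{y\in B\setminus\{x\}}\big].
$$
Here $\varphi_\Sigma$ is the centred normal density with covariance matrix
$$
\Sigma_{y,y'}=\{\gamma_\theta(x,y)+\gamma_\theta(x,y')-\gamma_\theta(y,y')\}/2.
$$
By (c), $\Sigma^{-1}$ is bounded. The exponent function is a finite combination of non-degenerate normal distribution functions, and is therefore smooth.

Under the probability density $\lambda_{\theta,B}\mathbf 1\{w_x>0\}$, the argument of $\varphi_\Sigma$ has law $\mathcal N(0,\Sigma)$. The derivatives in (A2) are polynomials of degree at most two in this argument. Their coefficients, the dimension and $\|\Sigma\|$ are bounded by $C(1+\operatorname{diam}B)^b$. This proves (A2). $\square$

*Proof of Corollary 1.* Conditions (a) and (b) are clear. For (c), let $\sum_xa_x=0$ and put $\hat a(\omega)=\sum_xa_xe^{i\langle x,\omega\rangle}$. The spectral representation of the fractional variogram gives
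$$
-\sum_{x,y}a_xa_y\|x-y\|^\alpha=c_{\alpha,d}\int|\hat a(\omega)|^2\|\omega\|^{-d-\alpha}d\omega,
$$
where $c_{\alpha,d}>0$ is continuous in $\alpha$. Take a smooth function $\psi$ with $\psi(0)=1$ that vanishes at and beyond the separation distance. Its suitably normalized Fourier transform satisfies
$$
\sum_xa_x^2=\int|\hat a|^2\hat\psi\,d\omega,\qquad|\hat\psi(\omega)|\le C\|\omega\|^{-d-\alpha}.
$$
This proves (c).

At distance $r$,
$$
\log\gamma_\theta-\log\gamma_{\theta_0}=(\alpha-\alpha_0)\log r-\log(s/s_0).
$$
A nonzero affine function of $\log r$ cannot vanish in both of the given intervals. By compactness and homogeneity, its modulus is at least $c\{|\alpha-\alpha_0|+|\log(s/s_0)|\}$ throughout one of them. The derivative of $\chi$ with respect to $\log\gamma$ is bounded away from zero on compact sets. This gives (A4). $\square$

*Proof of Proposition 5.* We have
$$
\chi_{x,y}=\sum_j\big[K_j(x)+K_j(y)-\{K_j(x)^{1/\alpha}+K_j(y)^{1/\alpha}\}^\alpha\big]\le\sum_jK_j(x)\wedge K_j(y),
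$$
which gives (A1).

The logarithmic derivative in $\alpha$ of $(t_1^{1/\alpha}+t_2^{1/\alpha})^\alpha$ is the entropy of the probabilities proportional to $t_1^{1/\alpha}$ and $t_2^{1/\alpha}$. It is nonnegative, and bounded away from zero when $t_1,t_2\in[c,1]$. Hence $\partial_\alpha\chi_{x,y}\le-c$ for the $ck$ given pairs. Their distances are bounded by the decay assumption, so (A4) holds.

The logistic exponent density on $B$ is
$$
\lambda^\circ(w)=\prod_{i=1}^{|B|-1}\Big(\frac i\alpha-1\Big)\Big(\sum_ye^{-w_y/\alpha}\Big)^{\alpha-|B|}\prod_ye^{-w_y/\alpha}.
$$
The first two derivatives of its logarithm are bounded by $C|B|^b(1+\max_y|w_y-w_x|)^2$. Under $\lambda^\circ\mathbf 1\{w_x>0\}$, the difference $w_y-w_x$ has distribution function $(1+e^{-t/\alpha})^{\alpha-1}$, and thus exponential tails. So $\lambda^\circ$ satisfies (A2).

Finally, $\lambda_{\theta,B}=\sum_j\lambda_j$ with $\lambda_j=\lambda^\circ(\cdot-\log K_j)$. Jensen's inequality and (2) give, for $i=1,2$,
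$$
\int_{w_x>0}\frac{\|\nabla^i\lambda_{\theta,B}\|^q}{\lambda_{\theta,B}^{q-1}}\le\sum_j\int_{w_x>0}\frac{\|\nabla^i\lambda_j\|^q}{\lambda_j^{q-1}}\le C_q|B|^{bq}\sum_jK_j(x).
$$
The weights sum to one, and (A2) follows. $\square$
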